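\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Rate Distortion With Side Information:\\ The Entanglement-Assisted Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wyner-Ziv coding generally needs more rate than predictive coding. We ask whether this loss survives when the encoder and decoder share unlimited entanglement. The finite memoryless source, the side information, the message and the reconstruction all remain classical, and there is no feedback. For any prescribed Hamming distortion in $(0,1)$, we construct sources for which entanglement divides the rate by an arbitrarily large factor and removes all but an arbitrarily small fraction of the loss. Once the factor and the fraction are fixed, the saving grows like the logarithm of the alphabet size, which is the largest possible order. Under the same metric, entanglement removes the loss of an 18-letter source exactly, and it already lowers the rate of a ternary source. For a binary source it never helps, whatever the correlation channel and distortion measure: time sharing between classical binary auxiliary variables remains optimal.
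\end{abstract}

\section{Introduction}
Distributed source coding exploits side information that the encoder cannot see. In lossless coding this ignorance is free, whereas in lossy coding it usually costs rate. The cost is regarded as a property of the source and the distortion measure, since neither unbounded computation nor shared randomness reduces it.

We study the following setup. Let $(X,Y)\in\mathcal X\times\mathcal Y$ be a memoryless pair on finite alphabets. The encoder observes $X$ and sends one classical message. The decoder observes $Y$ and outputs $\hat X$. Unless stated otherwise, distortion is the Hamming distance, so that its expected value is $\Pr(\hat X\ne X)$. We compare three rate distortion functions: (i) the predictive function $R_{X|Y}(d)$, for which the encoder also sees $Y$; (ii) the Wyner-Ziv (WZ) function $R_{WZ}(d)$; and (iii) the function $R_{EA}(d)$ of a WZ system whose terminals share a quantum state prepared independently of the source.

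The first two functions were determined in \cite{berger} and \cite{wz}. Zamir \cite{zamir} bounded their difference, the rate loss, by 0.22 bit for binary sources, and Deligiannis et al.\ \cite{zch} showed that it vanishes for Z-channel correlation. Sechelea et al.\ \cite{source} evaluated the loss for binary asymmetric channels. They conjectured that binary auxiliary variables with time sharing attain $R_{WZ}(d)$. On the quantum side, Khanian and Winter \cite{kw}, following \cite{wdhw}, gave a general formula for assisted coding with side information, which involves an auxiliary system of unbounded dimension. Entanglement is known to help in zero-error channel and source coding \cite{clmw,briet}, and in some classical channel networks \cite{mac,relay}.

We are not aware of an earlier source for which $R_{EA}(d)<R_{WZ}(d)$ under Hamming distortion. There is no gain at $d=0$, and none without side information. The separations of one-way communication complexity \cite{bjk,gkkrw} do not directly provide one either. There the receiver answers a question about $X$ that the sender does not know. Here the receiver must name $X$ itself, and a classical hash singles out $X$ in a list about as efficiently as any quantum state. The large gain found below arises in the binning step: a quantum description of $X$ can be much more predictable from $Y$ than any equally useful classical description.

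Our main result, Theorem \ref{thm:main}, shows that at every $d\in(0,1)$ there are sources with $R_{WZ}(d)/R_{EA}(d)$ arbitrarily large, for which entanglement removes nearly all of a loss of order $\ln|\mathcal X|$. Theorem \ref{thm:bin} shows that entanglement never helps a binary source, so that the conjecture of \cite{source} holds even against assisted codes. Theorem \ref{thm:tern} shows that three letters suffice for a gain. Finally, we give a source whose loss is removed exactly, and we prove that exact removal requires zeros in the correlation channel.

\section{Source Coding with Side Information and Shared Entanglement}
Logarithms are natural, $h$ is the binary entropy function, and all letters have positive marginal probability. For a real-valued distortion measure $\mathsf d$ with a finite reconstruction alphabet, we consider levels $d>d_{\min}=\E\min_{\hat x}\mathsf d(X,\hat x)$. In the Hamming case $d_{\min}=0$. The classical functions are
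\begin{align}
R_{X|Y}(d)&=\min_{p(\hat x|x,y)} I(X;\hat X|Y),\label{eq:cond}\\
R_{WZ}(d)&=\min_{p(u|x),\ \hat x(u,y)} I(X;U|Y),\label{eq:wz}
\end{align}
both subject to $\E\,\mathsf d(X,\hat X)\le d$, with $U$ finite.

An assisted code of length $n$ has a finite-dimensional shared state on $A_0B_0$. The encoder measures $A_0$ in a way that depends on $X^n$ and sends the outcome $M\in\mathcal M$. The decoder obtains $\hat X^n$ by a measurement of $B_0$ that depends on $(M,Y^n)$. We define $R_{EA}(d)$ as the least $R$ such that, for every $\eta>0$, some code has $\frac1n\ln|\mathcal M|\le R+\eta$ and expected per-letter distortion at most $d+\eta$.

The next statement is the classical-source form of \cite[Thm.~4]{kw}. We include its short proof.

\begin{proposition}\label{prop:formula}
For $d>d_{\min}$,
\begin{equation}
R_{EA}(d)=\inf I(X;B|Y).\label{eq:ea}
\end{equation}
The infimum is over finite-dimensional states $\rho_x$ of a system $B$ and measurements $\{Q^y_{\hat x}\}_{\hat x}$ such that $p(\hat x|x,y)=\tr\rho_xQ^y_{\hat x}$ has distortion at most $d$.
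\end{proposition}

Explicitly, with $\sigma_y=\sum_xp(x|y)\rho_x$ and $H$ the von Neumann entropy,
\begin{align}
I(X;B|Y)&=\sum_yp(y)H(\sigma_y)-\sum_xp(x)H(\rho_x)\nonumber\\
&=\sum_{x,y}p(x,y)D(\rho_x\|\sigma_y).\label{eq:chi}
\end{align}

\begin{IEEEproof}
Taking direct sums shows that the right side of (\ref{eq:ea}) is convex in $d$, hence continuous for $d>d_{\min}$. In any code, $M$ is classical and $B_0$ alone is independent of $(X^n,Y^n)$. Therefore
\begin{align*}
\ln|\mathcal M|&\ge I(X^n;M|B_0Y^n)=I(X^n;MB_0|Y^n)\\
&\ge\sum_iI(X_i;B_i|Y_i),
\end{align*}
where $B_i=(M,B_0,(Y_j)_{j\ne i})$. Given $(X_i,Y_i)$, the state of $B_i$ depends only on $X_i$. The letter $\hat X_i$ results from a measurement of $B_i$ chosen by $Y_i$. Convexity and continuity now give the converse.

For achievability, let $|\phi_x\rangle_{A'B}$ purify $\rho_x$ and consider
\[
\sum_{x,y}\sqrt{p(x,y)}\,|x,y\rangle_F|x\rangle_A|\phi_x\rangle_{A'B}|y\rangle_Y .
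\]
With free entanglement, state redistribution \cite{dy} transfers $B$ from the holder of $AA'$ to the holder of $Y$, with vanishing trace-distance error, at any qubit rate above $\frac12I(B;F|Y)$. By purity,
\[
I(B;F|Y)=H(B|Y)+H(B|AA')=I(X;B|Y).
\]
Teleportation replaces each qubit by two bits. The protocol does not act on $F$, so $F$ may be measured beforehand. This turns the input into the classical source, with the encoder preparing $|\phi_x\rangle$ locally. The decoder finally applies $Q^{y_i}$ to the $i$th copy of $B$.
\end{IEEEproof}

Commuting states recover (\ref{eq:wz}), and the Holevo bound gives $I(X;\hat X|Y)\le I(X;B|Y)$. Hence
\begin{equation}
R_{X|Y}(d)\le R_{EA}(d)\le R_{WZ}(d),\label{eq:sandwich}
\end{equation}
so the rate loss is the most that entanglement could save.

\section{Source Coding over Large Alphabets}
\begin{theorem}\label{thm:main}
Fix $d\in(0,1)$, $\varepsilon\in(0,1-d]$ and $\eta>0$. There exist a constant $c=c(d,\varepsilon,\eta)>0$ and pairs $(X,Y)$, with $X$ uniform and $|\mathcal X|$ arbitrarily large, such that under Hamming distortion, with $\Lambda=c\ln|\mathcal X|$,
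\begin{gather}
(\varepsilon-\eta)\Lambda\le R_{X|Y}(d)\le R_{EA}(d)\le(\varepsilon+\eta)\Lambda,\label{eq:main1}\\
(\varepsilon+d-\eta)\Lambda\le R_{WZ}(d)\le(\varepsilon+d)\Lambda.\label{eq:main2}
\end{gather}
\end{theorem}

For small $\eta$, the ratio $R_{WZ}/R_{EA}$ is close to $1+d/\varepsilon$, which can be made arbitrarily large. The loss falls from at least $(d-2\eta)\Lambda$ to at most $2\eta\Lambda$. No saving can be of larger order in $|\mathcal X|$, because $R_{WZ}(d)\le\ln|\mathcal X|$.

\subsection{The Correlation Channel}
Let $L=2^k$ and $m=2k^3$, with $k\ge3$ so large that $L\ge m^2$. Let $V$ be uniform on $\{\pm1\}^L$, with coordinates indexed by $z\in\mathbb F_2^k$. Products of vectors are taken coordinatewise. We define two lists that contain $V$.

The \emph{orthogonal list} is
\[
T=\{V\chi_a:a\in\mathbb F_2^k\},\qquad \chi_a(z)=(-1)^{a\cdot z}.
\]
For the \emph{low-rank list}, draw a uniformly random map $\pi:\mathbb F_2^k\to\{1,\dots,m\}$, independent of $V$, and set
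\[
S=\{V\,(s\circ\pi):s\in\{\pm1\}^m\}.
\]
Thus $\pi$ splits the coordinates into at most $m$ groups, and $S$ specifies $V$ up to one sign per group. We regard $\pi$ as part of the observation $S$, and write $|S|$ for the size of the list. The lists $T$ are the cosets of a subgroup, and so are the lists $S$ for each fixed $\pi$. In particular, $V$ is uniform on either list.

The source letter is $X=(V_1,\dots,V_N)$, where the triples $(V_i,T_i,S_i)$ are independent copies of $(V,T,S)$. The side information consists of an independently chosen mode together with
\begin{equation}
\begin{cases}
T^N&\text{with probability }\varepsilon,\\
S^N&\text{with probability }d,\\
X&\text{with probability }1-d-\varepsilon.
\end{cases}
\end{equation}
Put $\Lambda=N\ln L$, so that $c=k/2^k$. We will choose $k$ in terms of $d,\varepsilon,\eta$ only, and leave $N\ge1$ arbitrary.

\subsection{Expression of the Assisted Rate}
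We use the sign states familiar from \cite{bcw,bjk}:
\[
|v\rangle=L^{-1/2}\sum_zv(z)|z\rangle,\qquad
\rho_x=\bigotimes_{i=1}^N|v_i\rangle\langle v_i|.
\]
The states of a list $T$ form an orthonormal basis. In the first mode, the decoder therefore recovers $X$ without error, and $H(\sigma_y)=\Lambda$. The states of a list $S$ lie in the span of the restrictions of $V$ to the $m$ groups. In the second mode, this gives $H(\sigma_y)\le N\ln m$. The third mode contributes neither rate nor error. The distortion is at most $d$, and (\ref{eq:chi}) yields
\begin{equation}
R_{EA}(d)\le\varepsilon\Lambda+N\ln m.\label{eq:eaup}
\end{equation}

Classically, let $U$ record the position of each $V_i$ in its list $T_i$. Then $H(U)=\Lambda$, and errors again occur only in the second mode. This proves the upper bound in (\ref{eq:main2}).

\subsection{Comparison of the Classical Rates in the Two Modes}
We now show that every classical description costs almost as much given $S$ as given $T$. The tool is the hypercontractive inequality \cite[Ch.~9]{od}, whose use in separating classical from quantum messages we take from \cite{gkkrw}. Let $V$ be uniform, and let $V'$ be obtained by multiplying its coordinates by i.i.d.\ signs of mean $\tau$, independent of $V$. The inequality states that, for $|\tau|\le\delta\le1$,
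\begin{equation}
\E[\varphi(V)\varphi(V')]\le\big(\E|\varphi(V)|^{1+\delta}\big)^{2/(1+\delta)}.\label{eq:hc}
\end{equation}
(The usual statement has $\tau=\delta$. By the Fourier expansion, this value maximizes the left side.)

\begin{lemma}\label{lem:key}
Let $\Gamma=\ln(12(m+1))$. For every finite classical variable $U$ generated from $X$ by a channel $p(u|x)$,
\begin{equation}
I(X;U|S^N)\ge I(X;U|T^N)-N\Gamma.\label{eq:key}
\end{equation}
\end{lemma}

\begin{IEEEproof}
First let $N=1$. Fix $u$, let $\mu$ be the law of $V$ given $U=u$, and let $g=2^L\mu$ be its density. We write $\E_\mu$ when $V\sim\mu$ and $\E$ when $V$ is uniform. In both cases $\pi$ is independent of $V$. The two mutual informations are the averages over $u$ of
\[
f_S=\E\ln|S|-H_\mu(V|S),\qquad f_T=\ln L-H_\mu(V|T).
\]
We prove $f_T-f_S\le\Gamma$ by comparing both terms with $\E_\mu\ln G$, where $G=\min\{g(V),L\}$.

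Let $g_T$ be the mean of $g$ over $T$. Then $f_T=\E_\mu\ln(g(V)/g_T)$ and $g(V)/g_T\le L$. Considering the cases $g_T\ge1$ and $g_T<1$ separately gives
\[
\ln G\ge\ln\frac{g(V)}{g_T}-\Big(\ln\frac1{g_T}\Big)_+.
\]
The last term has $\mu$-expectation $\E[g_T(\ln(1/g_T))_+]\le1/e$. Thus
\begin{equation}
\E_\mu\ln G\ge f_T-1/e.\label{eq:fT}
\end{equation}

Next draw an independent uniform $s\in\{\pm1\}^m$ and put $V'=V(s\circ\pi)$. Given $(V,\pi)$, the vector $V'$ is uniform on $S$. Given $s$, the signs $s_{\pi(z)}$ are i.i.d.\ with mean $\tau=\frac1m\sum_js_j$. Set
\[
\delta=1/k,\qquad\theta=\frac{1-\delta}{1+\delta},\qquad\varphi=g^{1/(1+\delta)},
\]
and let $\mathcal A$ be the event $g(V')\ge g(V)$. Since $g^{1+\theta}=\varphi^2$, for every $s$ with $|\tau|\le\delta$ we obtain from (\ref{eq:hc})
\begin{align*}
\E_\mu[G^\theta1_{\mathcal A}\mid s]&\le\E[\varphi(V)^21_{\mathcal A}\mid s]\\
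&\le\E[\varphi(V)\varphi(V')\mid s]\le1.
\end{align*}
By Hoeffding's inequality, $\Pr(|\tau|>\delta)\le2e^{-m\delta^2/2}=2e^{-k}$. As $G^\theta\le L$,
\begin{equation}
\E_\mu[G^\theta1_{\mathcal A}]\le1+2(2/e)^k\le2.\label{eq:moment}
\end{equation}

For $v\in S$, let $J(v)$ count the $v'\in S$ with $g(v')\ge g(v)$. Then $\Pr(\mathcal A\mid V,\pi)=J(V)/|S|$. Jensen's inequality applied to (\ref{eq:moment}) gives
\[
\theta\,\E_\mu\ln G+\E_\mu\ln J(V)-\E\ln|S|\le\ln2.
\]
Also $\sum_{v\in S}1/J(v)\le1+\ln|S|\le m+1$. As in the guessing bounds of \cite{arikan}, Gibbs' inequality then gives
\[
H_\mu(V|S)\le\E_\mu\ln J(V)+\ln(m+1).
\]
Together these two bounds show that
\begin{equation}
f_S\ge\theta\,\E_\mu\ln G-\ln(2(m+1)).\label{eq:fS}
\end{equation}
We have $f_T\le k\ln2$ and $1-\theta\le2/k$. From (\ref{eq:fT}) and (\ref{eq:fS}),
\[
f_T-f_S\le2\ln2+1/e+\ln(2(m+1))\le\Gamma.
\]

For general $N$ we use the standard telescoping identity \cite{ck}. Put $U_i=(U,S^{i-1},T_{i+1}^N)$. The Markov chain $U\leftrightarrow X\leftrightarrow(S^N,T^N)$ and the independence of the $N$ triples give
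\begin{align*}
I(X;U|T^N)&-I(X;U|S^N)=I(U;S^N)-I(U;T^N)\\
&=\sum_i\big[I(U_i;S_i)-I(U_i;T_i)\big].
\end{align*}
Since $U_i\leftrightarrow V_i\leftrightarrow(S_i,T_i)$, the $i$th term equals $I(V_i;U_i|T_i)-I(V_i;U_i|S_i)$. It is at most $\Gamma$ by the case $N=1$.
\end{IEEEproof}

\subsection{Deriving tight bounds on the rate distortion functions}
Take a minimizer of (\ref{eq:wz}), or a minimizer of (\ref{eq:cond}) with $U=\hat X$. Let $I_T$ and $I_S$ be the values of $I(X;U|Y)$ conditioned on the first and second modes. Let $p_T$ and $p_S$ be the corresponding probabilities that $\hat X=X$. The upper bound already proved and the distortion constraint imply
\begin{equation}
\varepsilon I_T+dI_S\le\Lambda,\qquad\varepsilon p_T+dp_S\ge\varepsilon.\label{eq:constraints}
\end{equation}

We use Fano's inequality in the following form. If the best guess of $X$ from $Y$ succeeds with probability $p_0$, and a guess from $(U,Y)$ succeeds with probability $p$, then
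\[
I(X;U|Y)\ge p\ln(1/p_0)-\ln2.
\]
This follows by applying data processing to the event of a correct guess. It needs no Markov condition.

In the first mode, $p_0=L^{-N}$. In the second, $p_0=\Pr(V'=V)^N$, with $V'$ as in the lemma. Separating the case $s=(1,\dots,1)$ and using $L\ge m^2$,
\[
\Pr(V'=V)\le2^{-m}+(1-1/m)^L\le2^{1-m}.
\]
Fano's inequality in the second mode and (\ref{eq:constraints}) give
\[
dp_S\le\frac{\Lambda+\ln2}{N(m-1)\ln2}\le\frac{k+1}{m-1}\le\frac1{k^2}.
\]
Hence $p_T\ge1-1/(\varepsilon k^2)$. Fano's inequality in the first mode now gives
\[
I_T\ge\beta\Lambda,\qquad\beta=1-\frac1{\varepsilon k^2}-\frac1k.
\]

For the predictive minimizer, this shows that $R_{X|Y}(d)\ge\varepsilon\beta\Lambda$. For the WZ minimizer, Lemma \ref{lem:key} also applies, and
\[
R_{WZ}(d)=\varepsilon I_T+dI_S\ge(\varepsilon+d)\beta\Lambda-N\Gamma.
\]
The quantities $1-\beta$, $N\Gamma/\Lambda$ and $(N\ln m)/\Lambda$ do not depend on $N$, and they tend to zero as $k\to\infty$. Choose $k$ so that each is at most $\eta/2$. With (\ref{eq:sandwich}) and (\ref{eq:eaup}), this proves Theorem \ref{thm:main}.

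\section{Source Coding with a Binary Source}
As in \cite{source}, let $R^*_{WZ}(d)$ be the minimum in (\ref{eq:wz}) over binary $U$, and let $R_{bound}(d)$ be its lower convex envelope.

\begin{theorem}\label{thm:bin}
If $|\mathcal X|=2$, then for every source distribution, finite correlation channel and distortion measure, and for all $d>d_{\min}$,
\[
R_{EA}(d)=R_{WZ}(d)=R_{bound}(d).
\]
\end{theorem}

The second equality is the conjecture of \cite{source}. On its own, it needs only a convexity argument in the manner of \cite{ww}. For the first, it is known that the Holevo information of two states, as a function of the prior, can be reproduced by limits of mixtures of classical binary channels \cite[Prop.~8]{curves}. We need one classical variable that reproduces the rate and also does at least as well as each of the decoder's measurements, which may be incompatible.

Fix a feasible choice in (\ref{eq:ea}). Put $p=\Pr(X=1)$ and $\omega=(1-p)\rho_0+p\rho_1$. The function
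\[
C(s)=\tr(p\rho_1-s\omega)_+
\]
is convex, equals $p-s$ for $s\le0$, and vanishes for $s\ge1$. Its second derivative is therefore a probability measure $\nu$ on $[0,1]$ with mean $p$, and $C(s)=\int(t-s)_+\,\nu(dt)$. Define the densities
\[
f_0(t)=\frac{1-t}{1-p},\quad f_1(t)=\frac tp,\quad\bar f_y=\sum_xp(x|y)f_x.
\]
Every real combination of $\rho_0$ and $\rho_1$ is a multiple of $\omega$ or of some $p\rho_1-s\omega$. Using $\tr A_+=\tr A+\tr(-A)_+$ for negative multiples, we get
\begin{equation}
\tr(\alpha_0\rho_0+\alpha_1\rho_1)_+=\int(\alpha_0f_0+\alpha_1f_1)_+\,d\nu\label{eq:pos}
\end{equation}
for all real $\alpha_0,\alpha_1$.

\subsection{Expression of the Rate}
Frenkel's formula \cite{frenkel}, in the form given in \cite{ht}, states that for density matrices
\begin{equation}
D(\rho\|\sigma)=\int_1^\infty\!\Big[\frac{\tr(\rho-\gamma\sigma)_+}{\gamma}+\frac{\tr(\sigma-\gamma\rho)_+}{\gamma^2}\Big]d\gamma.\label{eq:frenkel}
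\end{equation}
With nonnegative scalars $a,b$ in place of $\rho,\sigma$, the integral equals $a\ln(a/b)-a+b$. Apply (\ref{eq:frenkel}) to each term of (\ref{eq:chi}), substitute (\ref{eq:pos}), and exchange the two integrals. The result is
\begin{equation}
I(X;B|Y)=\int\Phi\,d\nu,\qquad\Phi=\sum_{x,y}p(x,y)f_x\ln\frac{f_x}{\bar f_y}.\label{eq:binrate}
\end{equation}
The function $\Phi$ is continuous on $[0,1]$.

\subsection{Expression of the Distortion}
For each $y$, define
\[
\Psi_y(t)=\min_{\hat x}\sum_xp(x,y)f_x(t)\,\mathsf d(x,\hat x).
\]
For each outcome $j$ of the measurement $Q^y$, put $w_j=\tr Q^y_j\omega$. When $w_j>0$, define $t_j\in[0,1]$ by $w_jt_j=p\tr Q^y_j\rho_1$. Then $\tr Q^y_j\rho_x=w_jf_x(t_j)$, so the letter $y$ contributes at least $\sum_jw_j\Psi_y(t_j)$ to the distortion. We have $\sum_jw_j=1$ and $\sum_jw_jt_j=p$, and for every $s$,
\[
\sum_jw_j(t_j-s)_+=\sum_j\big(\tr Q^y_j(p\rho_1-s\omega)\big)_+\le C(s).
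\]
Being concave and piecewise linear, $\Psi_y$ is an affine function minus a nonnegative combination of functions $(t-s)_+$. It follows that $\sum_jw_j\Psi_y(t_j)\ge\int\Psi_y\,d\nu$. With $\Psi=\sum_y\Psi_y$,
\begin{equation}
\int\Psi\,d\nu\le d.\label{eq:bindist}
\end{equation}

\subsection{Reduction to a binary auxiliary variable}
Let $\nu'$ be a probability measure on $[0,1]$ with mean $p$, supported on at most two points. It defines a binary test channel $\Pr(U=t|X=x)=f_x(t)\nu'(\{t\})$. The least distortion and the rate of this channel are $\int\Psi\,d\nu'$ and $\int\Phi\,d\nu'$. These pairs form a compact subset $K$ of the plane.

The measure $\nu$ is a mixture of such measures. This is clear if $\nu=\delta_p$. Otherwise, let $\nu_{s,t}$ be the measure on $\{s,t\}$ with mean $p$. Then
\[
\nu=\nu(\{p\})\delta_p+\iint_{s<p<t}\frac{t-s}{C(p)}\,\nu_{s,t}\ \nu(ds)\nu(dt).
\]
The pair $(\int\Psi\,d\nu,\int\Phi\,d\nu)$ thus lies in the convex hull of $K$. By (\ref{eq:binrate}) and (\ref{eq:bindist}), $R_{bound}(d)\le I(X;B|Y)$, and hence $R_{bound}\le R_{EA}$. Convexity of $R_{WZ}$ gives $R_{WZ}\le R_{bound}$, and (\ref{eq:sandwich}) completes the proof of Theorem \ref{thm:bin}.

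\section{Small Alphabets and rate-loss assessment}
\subsection{A Ternary Source}
\begin{theorem}\label{thm:tern}
Let $X$ be uniform on three letters, and let $Y$ be a uniformly chosen two-element set containing $X$. Under Hamming distortion, $R_{EA}(d)<R_{WZ}(d)$ for $1/3\le d<1/2$. As $d\uparrow1/2$,
\[
\frac{R_{EA}(d)}{R_{X|Y}(d)}\to1,\qquad\liminf\frac{R_{WZ}(d)}{R_{X|Y}(d)}\ge\frac98.
\]
\end{theorem}

\begin{IEEEproof}
Put $t=1-2d\in(0,1/3]$ and
\[
\kappa(t)=\ln2-h\Big(\frac{1-t}2\Big)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.
\]
Given $Y$ the source is a fair bit, so $R_{X|Y}(d)=\kappa(t)$.

Take three qubit states whose Bloch vectors have length $r=2t/\sqrt3$ and pairwise angles of $120^\circ$. The average of any two of these vectors has length $r/2$. Measuring along their difference gives error probability $(1-r\sqrt3/2)/2=d$. Hence
\begin{align}
R_{EA}(d)&\le\kappa(r)-\kappa(r/2)\le\frac{3r^2}8+\frac{r^4}{12(1-r^2)}\nonumber\\
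&=\frac{t^2}2+\frac{4t^4}{27-36t^2}.\label{eq:trine}
\end{align}

For a classical $U$, order the posterior of $X$ given $U=u$ as $q_0\ge q_1\ge q_2$, and let $a=q_0-q_2$. The least error probability given $u$ is $(q_1+2q_2)/2=(1-a)/2$. The distortion constraint thus forces $\E a\ge t$. Since $\kappa(s)\ge s^2/2$, the rate is at least the expectation of
\begin{align*}
\frac14\sum_{i<j}\frac{(q_i-q_j)^2}{q_i+q_j}
&\ge\frac{a^2}4\Big(\frac1{1+q_1}+\frac1{1-q_1}\Big)\\
&\ge\frac{9a^2}{2(2+a)(4-a)}=:\psi(a),
\end{align*}
where $0/0=0$. The first step applies Cauchy-Schwarz to the two terms containing $q_1$. The second uses $q_1\ge(1-a)/3$. The function $\psi(a)=\frac3{2+a}+\frac{12}{4-a}-\frac92$ is convex and increasing on $[0,1]$, so $R_{WZ}(d)\ge\psi(t)$.

For $t\le1/3$ we have $\psi(t)\ge81t^2/154>0.525\,t^2$, while (\ref{eq:trine}) is below $0.52\,t^2$. The limits follow from $\kappa(t)\sim t^2/2$ and $\psi(t)\sim9t^2/16$.
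\end{IEEEproof}

\subsection{A Source Whose Loss Is Removed Exactly}
We use the Kochen-Specker configuration of Cabello et al.\ \cite{cabello}. Configurations of this kind were applied to zero-error coding in \cite{clmw}. Each cell below lists an orthogonal basis of $\mathbb R^4$, with \texttt{+} and \texttt{-} standing for $\pm1$.
\begin{center}
\small\ttfamily
\begin{tabular}{|c|c|c|}\hline
000+ \ 00+0 & 000+ \ 0+00 & 00+0 \ 0+00\\
++00 \ +-00 & +0+0 \ +0-0 & +00+ \ +00-\\\hline
+-+- \ +-{}-+ & +-+- \ ++++ & +-{}-+ \ ++++\\
++00 \ 00++ & +0-0 \ 0+0- & +00- \ 0+-0\\\hline
++-+ \ +++- & ++-+ \ -+++ & +++- \ -+++\\
+-00 \ 00++ & +0+0 \ 0+0- & +00+ \ 0+-0\\\hline
\end{tabular}
\end{center}
Call two cells \emph{neighbours} if they lie in the same row or column. Any two neighbours share exactly one vector, and each of the 18 vectors lies in exactly two cells.

\begin{theorem}\label{thm:ks}
Let $Y$ be a uniformly chosen cell and $X$ a uniformly chosen vector of that cell. Under Hamming distortion, for every $0<d<3/4$,
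\[
R_{X|Y}(d)=R_{EA}(d)=\ln4-h(d)-d\ln3<R_{WZ}(d).
\]
\end{theorem}

\begin{IEEEproof}
Given $Y$ the source is uniform on four letters, which gives the value of $R_{X|Y}(d)$. Let $P_x$ be the projector on the vector $x$, and take
\[
\rho_x=(1-d)P_x+\tfrac d3(I-P_x).
\]
Measuring in the basis $Y$ has error probability $d$. Also $\sigma_y=I/4$ and $H(\rho_x)=h(d)+d\ln3$. Thus $R_{EA}(d)=R_{X|Y}(d)$.

Suppose that a minimizer $U$ of (\ref{eq:wz}) attains the same rate. Then Fano's inequality $H(X|U,Y)\le h(d)+d\ln3$ holds with equality. By strict concavity, every posterior $p(\cdot|u,y)$ is a permutation of $(1-d,\frac d3,\frac d3,\frac d3)$. Fix $u$ of positive probability. In each cell $y$, the four likelihoods $p(u|x)$ are then
\[
(\lambda c_y,c_y,c_y,c_y),\qquad\lambda=3(1-d)/d>1,
\]
in some order, for some $c_y\ge0$. Let $\mathcal C$ be the set of cells in which $c_y$ takes its largest value $c^*>0$.

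Each cell of $\mathcal C$ contains exactly one vector of likelihood $\lambda c^*$, and the other cell containing that vector must also belong to $\mathcal C$. This pairs up the cells of $\mathcal C$ with neighbours, so $|\mathcal C|$ is even. A cell outside $\mathcal C$ has at most one vector of likelihood at least $c^*$. Consequently, any cell with two neighbours in $\mathcal C$ belongs to $\mathcal C$.

Now $\mathcal C$ contains two neighbours, and therefore a whole row or column, say a row. By parity it contains a fourth cell. The other two cells in the row of that fourth cell have two neighbours in $\mathcal C$, so this row lies in $\mathcal C$ as well. The remaining row follows in the same way. Thus $|\mathcal C|=9$, which is odd, a contradiction.
\end{IEEEproof}

\subsection{Exact Removal Requires Zeros}
Like the Z-channel, the last example has forbidden pairs $(x,y)$. These cannot be dispensed with.

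\begin{theorem}\label{thm:zeros}
Suppose that some $y_0$ satisfies $p(x|y_0)>0$ for all $x$. For any distortion measure and any $d>d_{\min}$, if $R_{EA}(d)=R_{X|Y}(d)$, then $R_{WZ}(d)=R_{X|Y}(d)$.
\end{theorem}

\begin{IEEEproof}
Take a minimizing sequence in (\ref{eq:ea}) along which the channels $W^{(n)}_y(\hat x|x)=\tr\rho^{(n)}_xQ^{y,(n)}_{\hat x}$ converge to channels $W_y$. For a prior $r$ on $\mathcal X$, let $\chi_n(r)$ be the Holevo information of the states $\rho_x^{(n)}$, and let $I(r,W)$ be the mutual information across a channel $W$. Put
\[
G_{n,y}(r)=\chi_n(r)-I(r,W^{(n)}_y).
\]
This function is nonnegative by the Holevo bound. It is concave by the Holevo bound applied to ensembles of mixtures of the states $\rho_x^{(n)}$.

The hypothesis gives $G_{n,y}(p(\cdot|y))\to0$ for every $y$. By concavity and nonnegativity, $G_{n,y}(r)\to0$ for every $r$ supported on $\mathcal X_y=\{x:p(x|y)>0\}$. Since $\mathcal X_{y_0}=\mathcal X$, it follows that
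\begin{equation}
I(r,W_y)=I(r,W_{y_0})\quad\text{for all such }r.\label{eq:same}
\end{equation}

Restrict both channels to $\mathcal X_y$. In each, delete the outputs that never occur and merge outputs with proportional likelihood vectors. This does not change the mutual informations. Let $\{\ell_i\}$ and $\{\ell'_j\}$ be the resulting likelihood vectors. By (\ref{eq:same}) and homogeneity,
\[
\sum_i(\ell_i\cdot r)\ln(\ell_i\cdot r)-\sum_j(\ell'_j\cdot r)\ln(\ell'_j\cdot r)
\]
is linear in $r$ on the positive orthant. Differentiating twice,
\[
\sum_i\frac{\ell_i\ell_i^{\mathsf T}}{\ell_i\cdot r}=\sum_j\frac{\ell'_j(\ell'_j)^{\mathsf T}}{\ell'_j\cdot r}.
\]
This is an identity of rational functions. Comparing poles matches the two families up to scale, and comparing residues shows that the scales agree.

The two merged channels therefore coincide. Let $U$ be the output of $W_{y_0}$. A decoder that knows $y$ can simulate $W_y$ from $U$ by merging outputs and splitting them at random. The distortion is at most $d$, and the best deterministic decoder does no worse. By (\ref{eq:same}),
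\[
I(X;U|Y)=\sum_yp(y)I(p(\cdot|y),W_y)=R_{X|Y}(d).
\]
\end{IEEEproof}

\section{Conclusion}
For finite memoryless sources under Hamming distortion, the Wyner-Ziv rate loss depends on the kind of correlation that the terminals share in advance. Entanglement leaves the rate of every binary source unchanged, so the bound of \cite{source} is optimal even among assisted codes. For suitable larger sources, it lowers the rate with three letters, removes the loss exactly with eighteen, and divides the rate by any prescribed factor on large alphabets. We have not determined the best constant $c$ in Theorem \ref{thm:main}, or the least entanglement needed for these savings.

\end{document}
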